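\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Quenched Central Approximation for Poisson Factor Graphs on the Nishimori Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central approximation gives the constant factor of an annealed partition function. We prove its quenched counterpart for Poisson low-density generator-matrix ensembles with bounded check degrees, over binary-input symmetric channels with bounded log-likelihood ratios. These are diluted mixed $p$-spin glasses on the Nishimori line. If the Bethe functional has a unique maximizer, and this maximizer satisfies the Almeida--Thouless condition strictly, we determine the total mutual information up to $o(1)$. The constant term is a convergent sum over cycles, with an extra $\log 2$ when the spin-flip symmetry is broken. Both assumptions hold for almost every density of checks. For the pairwise $\pm J$ model they hold at every noncritical point of the Nishimori line at positive temperature.
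\end{abstract}

\section{Introduction}
Entropies and mutual informations of random systems are given by the quenched average $\E[\log Z]$ of a partition function, and usually only the leading term $NF$ of this average is known. Mori and Tanaka~\cite{MT} went one order further for moments. They classified assignments by type and integrated the Gaussian fluctuations around the dominant type. This gives constant factors of the form $\det(I-A)^{-1/2}$, for integer moments of dense models and for $\E[Z]$ on sparse regular factor graphs. For quenched averages they rely on the replica method. Our subject is the quenched statement
\begin{equation}\label{eq:goal}
\E[\log Z]=NF+\text{constant}+o(1)
\end{equation}
on sparse graphs. Here the dominant type becomes a distribution of belief propagation messages, and there is no counting formula to expand.

The constant was predicted for pairwise models by Ferrari et al.~\cite{Fer} on Erd\H{o}s--R\'enyi graphs and by Lucibello et al.~\cite{Luc} on regular graphs. The proofs we know for sparse graphs, such as \cite{GT} and \cite{Chart}, concern phases in which the quenched and annealed exponents coincide. Outside such phases, \eqref{eq:goal} is known for the dense spiked Wigner model~\cite{EKJ}. For sparse inference problems, the exponent $F$ is known~\cite{CKPZ}, as is the concentration of multi-overlaps under a perturbation~\cite{BP}.

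This paper proves \eqref{eq:goal} for Poisson low-density generator-matrix (LDGM) ensembles with bounded check degrees and bounded log-likelihood ratios. The assumptions parallel those of~\cite{MT}: the maximizer is unique and nondegenerate. We also prove that they hold for almost every density of checks. No high-temperature condition is imposed and other fixed points of density evolution may exist, so both sides of a first-order transition are covered. We make no claim at the transitions themselves, or for regular ensembles.

\section{Notations and Useful Equations}
Let $\Lambda(z):=z\log z$. The even part of $\Lambda(1+z)$ is $\sum_j w_jz^j$, where $w_j:=1/(j(j-1))$ for even $j\ge2$ and $w_j:=0$ otherwise. Let $\mu(g):=\int g\,\dd\mu$. For vectors of length $N$, let $x\cdot v:=N^{-1}\sum_ix_iv_i$ and $\|v\|^2:=v\cdot v$. Positive constants $C,c$ never depend on $N$ or on the parameter $t$ introduced below.

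An \emph{ensemble} is a tuple $\omega=(\omega_1,\dots,\omega_R)$, $R\ge2$, of finite even measures with compact support in $(-1,1)$. We fix $\theta<1$ so that all supports lie in $[-\theta^{2R},\theta^{2R}]$. Convergence of ensembles is in total variation. A word $x\in\{\pm1\}^N$ is drawn uniformly. Given $x$, the checks of degree $r$ form a Poisson process of tuples $(J,i_1,\dots,i_r)$, repeated indices allowed, with intensity
\[
N^{1-r}(1+Jx_{i_1}\cdots x_{i_r})\,\omega_r(\dd J).
\]
The indices and the values $|J|$ form the \emph{graph}, which is independent of $x$. The sign of $J$ is the parity $x_{i_1}\cdots x_{i_r}$, flipped with probability $(1-|J|)/2$. Let
\[
Z:=2^{-N}\sum_{\sigma\in\{\pm1\}^N}\ \prod_{\text{checks}}(1+J\sigma_{i_1}\cdots\sigma_{i_r}),\qquad F_N(\omega):=\E[\log Z].
\]
The mutual information between $x$ and the checks is exactly $N\sum_r\omega_r(\Lambda(1+J))-F_N(\omega)$.

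Let $\av{\cdot}$ be the average over independent posterior samples $\sigma^1,\sigma^2,\dots$, and let $Q_j:=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^j$. Given the checks, $x$ is one more such sample. The model is invariant under the gauge transformation that flips $x_i$ and changes the signs of the checks accordingly. In particular $\E\av{Q_j^2}=1/N$ for odd $j$.

A \emph{channel} is an independent random function $W>0$ with $\E W(\sigma)=1$ for every $\sigma$. It represents a further observation with likelihood $W$, which by Bayes' rule raises $\E[\log Z]$ by $\E\Lambda(\av W)$. If $\av{\cdot}^+$ is the posterior after this observation and $U$ is a second channel, then
\begin{equation}\label{eq:channel}
\E\Lambda(\av U^+)=\E\Lambda(\av{UW})-\E\Lambda(\av W).
\end{equation}
Taking $W$ to be one check shows that the derivative of $F_N/N$ in a direction $\omega'$ is
\begin{equation}\label{eq:der}
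\sum_{r,j}w_j\,\omega'_r(J^j)\,\E\av{Q_j^r}.
\end{equation}
Here $\E\av{Q_j^r}=\E\av{\sigma_{i_1}\cdots\sigma_{i_r}}^j$ with uniform indices. For even $j$ this is nondecreasing in $\omega$ by Jensen's inequality. Hence $F_N/N$ is Lipschitz, and convex along nonnegative directions.

Let $\nu$ be an even probability measure on $[-1,1]$, with moments $q_j=q_j(\nu)$. With independent $m_k\sim\nu$, define finite measures by
\[
\hat\nu(g):=\sum_rr\int\E g(Jm_1\cdots m_{r-1})\,\dd\omega_r,\qquad
\lambda(g):=\sum_{r\ge2}r(r-1)\int\E g(Jm_1\cdots m_{r-2})\,\dd\omega_r.
\]
For a Poisson process $\{u_k\}$ of intensity $\hat\nu$, define $z$ and $m$ by $z_\pm:=\prod_k(1\pm u_k)=z(1\pm m)$. Density evolution is the map $(T\nu)(g):=\E[zg(m)]$. With $V(\hat\nu):=\E\Lambda(z)$ and $\xi_j(y):=\sum_r\omega_r(J^j)y^r$, the Bethe functional is
\[
\B_\omega(\nu):=V(\hat\nu)-\Theta(\nu),\qquad \Theta(\nu):=\sum_jw_j\bigl(q_j\xi_j'(q_j)-\xi_j(q_j)\bigr).
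\]

\begin{lemma}[Exponent, {\cite[Theorem 2.2]{CKPZ}}]\label{lem:exp}
For every ensemble, $F_N(\omega)/N\to F(\omega):=\max_\nu\B_\omega(\nu)$.
\end{lemma}
To apply the cited theorem, regard a check as a function of $R$ arguments that ignores the last $R-r$. Its conditions SYM and BAL hold because the mean weight function is constant. Condition POS reduces to the convexity of $\xi_j$ on $[0,1]$ for even $j$. The restriction to finitely many weight functions is removed by rounding $|J|$, since a change of $\epsilon$ in one $|J|$ changes $\E[\log Z]$ by $O(\epsilon)$.

We call $\nu$ \emph{dominant} for $\omega$ if it maximizes $\B_\omega$ and $T\nu=\nu$.

\begin{lemma}[Convexity]\label{lem:conv}
Let $\varphi_y(u):=\sqrt{1-u^2}\cos(2y\operatorname{artanh}u)-1$ and $q_j':=q_j(T\nu)$. Then
\begin{gather}
V(\hat\nu)=\hat\nu(\Lambda(1+u))-\log2+\int_{\mathbb R}\frac{\exp\hat\nu(\varphi_y)}{(1+4y^2)\cosh\pi y}\,\dd y,\label{eq:V}\\
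\B_\omega(T\nu)-\B_\omega(\nu)\ge\sum_jw_j\bigl[\xi_j(q_j')-\xi_j(q_j)-\xi_j'(q_j)(q_j'-q_j)\bigr].\label{eq:incr}
\end{gather}
Suppose $\omega_r(J^2)>0$ for some $r\ge2$. Then every maximizer $\nu^*$ is dominant. For $0\le t<1$ it is the only dominant measure of the ensemble
\[
\omega^t:=t\omega+(1-t)\hat\nu^*,
\]
in which $\hat\nu^*$ is used as a component of degree one.
\end{lemma}
\begin{proof}
By symmetry, $V=\E\Lambda(z_+)-\log2+\E[z_+\log(1+z_-/z_+)]$. Mellin inversion gives
$\log(1+a)=\int a^{1/2+\mathrm iy}\,((1+2\mathrm iy)\cosh\pi y)^{-1}\dd y$, and
\begin{equation}\label{eq:fourier}
\int\sqrt{1-m^2}\,\e^{2\mathrm iy\operatorname{artanh}m}\,(T\nu)(\dd m)=\E\bigl[z_+^{1/2+\mathrm iy}z_-^{1/2-\mathrm iy}\bigr]=\exp\hat\nu(\varphi_y).
\end{equation}
This proves \eqref{eq:V} for any even intensity, so $V$ is convex. Its derivative at $\hat\nu$ in an even direction $\mu$ is $\sum_jw_jq'_j\mu(u^j)$, and $\hat\nu(u^j)=\xi_j'(q_j)$. The tangent inequality is then \eqref{eq:incr}. If $\omega_r(J^2)>0$ for some $r\ge2$, its right side is positive unless $T\nu=\nu$.

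Next,
$\B_{\omega^t}(\nu)=V(t\hat\nu+(1-t)\hat\nu^*)-t\Theta(\nu)\le t\B_\omega(\nu)+(1-t)V(\hat\nu^*)$,
with equality at $\nu^*$. For $0<t<1$, any maximizer $\nu$ of the left side must maximize $\B_\omega$ and satisfy $\hat\nu(\varphi_y)=\hat\nu^*(\varphi_y)$ for all $y$. By \eqref{eq:fourier}, $\nu=T\nu=T\nu^*=\nu^*$. For $t=0$, density evolution maps every measure to $\nu^*$.
\end{proof}

\section{Poisson Factor Graph Ensembles}
\subsection{Asymptotic analysis}
From now on $\omega_R(J^2)>0$. Let $\nu^*$ be a maximizer of $\B_\omega$, let $q_j$ and $\lambda$ refer to $\nu^*$, and let $|\lambda|$ be the mass of $\lambda$. With $f(a):=u(a+m)/(1+ma)$, define
\[
P_kg(a):=\iint(1+ma)f'(a)^kg(f(a))\,\lambda(\dd u)\,\nu^*(\dd m),\qquad k=0,1,2.
\]
These are the longitudinal, anomalous and replicon sectors of the replicated transfer matrix of a chain~\cite{LMR}. Differentiation gives
\begin{equation}\label{eq:inter}
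(P_0g)'=P_1g'+\iint m\,g(f(a))\,\dd\lambda\,\dd\nu^*,\qquad (P_0g)''=P_2g''.
\end{equation}
A composition of maps $f$ is a M\"obius map. Therefore the weights in the integral $P_2^\ell g(a)$ are nonnegative multiples of $(z_0+z_1a)^{-3}$ with $|z_1|\le z_0$. Their moduli vary by a bounded factor on $|a|\le\theta$. Consequently
\[
\rho:=\lim_{\ell\to\infty}\bigl(P_2^\ell1(0)\bigr)^{1/\ell}
\]
exists and is the spectral radius of $P_2$ on $C[-\theta,\theta]$. Moreover, for $\ell\ge1$,
\begin{equation}\label{eq:dist}
\min_{[-\theta,\theta]}P_2^\ell1\ge c\rho^\ell,\qquad \sup_{|a|\le\theta}|P_2^\ell g(a)|\le C\,P_2^\ell1(0)\sup_{|a|\le\theta^4}|g(a)|,
\end{equation}
where $a$ may be complex in the second bound. The strict Almeida--Thouless condition is $\rho<1$.

Let $m_k\sim\nu^*$ and $u_k\sim\lambda/|\lambda|$ be independent. For a cycle (where $\tau_{\ell+1}=\tau_1$) and a path, each with $\ell$ edges and spins $\tau_k=\pm1$, put
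\begin{align*}
\phi^{\rm c}_\ell&:=\E\Lambda\Bigl(\sum_\tau\prod_{k=1}^{\ell}\frac{1+m_k\tau_k}2\prod_{k=1}^\ell(1+u_k\tau_k\tau_{k+1})\Bigr),\\
\phi^{\rm p}_\ell&:=\E\Lambda\Bigl(\sum_\tau\prod_{k=1}^{\ell+1}\frac{1+m_k\tau_k}2\prod_{k=1}^\ell(1+u_k\tau_k\tau_{k+1})\Bigr).
\end{align*}
Let $s:=2$ if $\nu^*\ne\delta_0$ and $\omega_r(J^2)=0$ for all odd $r$. Let $s:=1$ otherwise.

\begin{theorem}[Quenched central approximation]\label{thm:main}
Assume that $\nu^*$ is the unique maximizer of $\B_\omega$ and that $\rho<1$. Then
\begin{equation}\label{eq:main}
\E[\log Z]=NF(\omega)+\log s+\sum_{\ell\ge1}\frac{|\lambda|^\ell}{2\ell}\Bigl[\phi^{\rm c}_\ell-\ell\bigl(\phi^{\rm p}_\ell-\phi^{\rm p}_{\ell-1}\bigr)\Bigr]+o(1),
\end{equation}
and the terms of the series decay exponentially. If $s=1$, then also $\E\av{(Q_j-q_j)^2}=O(1/N)$ for every $j$.
\end{theorem}

The series has the form predicted in~\cite{Fer}. It takes the place of $-\frac12\log\det(I-A)=\sum_\ell\operatorname{tr}A^\ell/(2\ell)$ in the annealed calculation. For example, when $\nu^*=\delta_0$ it equals $-\frac12\sum_jw_j\log(1-2\omega_2(J^j))$.

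\subsection{On the assumptions}
\begin{theorem}[Validity of the assumptions]\label{thm:gen}
The assumptions of Theorem~\ref{thm:main} hold in the following cases.
\begin{enumerate}
\item[(a)] The ensemble is $\alpha\omega$, for any fixed $\omega$ with $\omega_R(J^2)>0$ and Lebesgue-almost every $\alpha>0$.
\item[(b)] $R=2$, $\omega_1=0$ and $\omega_2=\frac\alpha2(\delta_{\tanh\beta}+\delta_{-\tanh\beta})$, where $\alpha,\beta\in(0,\infty)$ and $2\alpha\tanh^2\beta\ne1$.
\end{enumerate}
\end{theorem}
Case (b) is the $\pm J$ model with mean degree $2\alpha$ on the Nishimori line, also called the censored block model.

\section{Proof of Theorem~\ref{thm:main}}
We work in the ensembles $\omega^t$, $0\le t\le1$, which form the interpolation of \cite{FL,Mon}. Each has $\nu^*$ as its only dominant measure. We first discard types far from the limit, and then expand to second order. A cavity equation replaces the Gaussian integral. This follows Talagrand's treatment of the Sherrington--Kirkpatrick model~\cite{Tal} in outline, but the order parameter is now infinite-dimensional.

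\subsection{Concentration of the type}
Let $m_i:=\av{\sigma_i}$, $\bm m:=(m_i)$ and $\dot\sigma_i:=\sigma_i-m_i$. The deviation of the joint type of $(m_i,\sigma^1_i,\sigma^2_i)$ from its limit is described by the signed measures
\[
\mu_\emptyset:=\frac1N\sum_i\delta_{m_i}-\nu^*,\qquad \mu_A:=\frac1N\sum_i\delta_{m_i}\prod_{k\in A}\dot\sigma_i^k\quad(\emptyset\ne A\subseteq\{1,2\}).
\]
Each has total variation at most $4$. Let $\eta$ be the supremum of $|\mu_A(g)|$ over all $A$ and all $1$-Lipschitz $g$ with $|g|\le1$. Put $K:=N$ if $s=1$, and $K:=(1-t)N$ if $s=2$.

\begin{lemma}[Exponential concentration]\label{lem:conc}
For every $\epsilon>0$ there are $C,c$ such that $\Pr(\eta>\epsilon)\le C\e^{-cK}$ for all $t\in[0,1]$.
\end{lemma}

We obtain this by amplifying a weak form of concentration. Let $\upsilon$ be the ensemble whose components of degrees $1$ and $2$ are Lebesgue measure on $[-\theta^{2R},\theta^{2R}]$ and whose other components vanish.

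\begin{lemma}\label{lem:weak}
Let $\omega^\circ$ be any ensemble with a unique dominant measure $\nu$. For every $j$, the quantity $\limsup_N\E\av{(Q_j-q_j(\nu))^2}$, computed in the ensemble $\omega'+\gamma\upsilon$, tends to $0$ as $\omega'\to\omega^\circ$ and $\gamma\downarrow0$.
\end{lemma}
\begin{proof}
Odd $j$ are covered by gauge invariance. Let $r\in\{1,2\}$ and $0<b<\theta^{2R}$. The coefficient of the restriction of $\upsilon_r$ to $[-b,b]$ can be varied in both directions. At a fixed point $\nu'$, the derivative of $\B$ in this coefficient is $\sum_jw_j\frac{2b^{j+1}}{j+1}q_j(\nu')^r$. By Danskin's theorem, the one-sided derivatives of $F$ are the extreme values of this sum over dominant $\nu'$. By convexity and \eqref{eq:der}, all limit points of $\sum_jw_j\frac{2b^{j+1}}{j+1}\E\av{Q_j^r}$ lie between these values.

By compactness, the dominant $\nu'$ converge to $\nu$. Both sums are power series in $b$ with bounded coefficients. Hence $\E\av{Q_j^r}\to q_j(\nu)^r$ for even $j$ and $r=1,2$ in the stated double limit.
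\end{proof}

An \emph{estimator} is a possibly randomized function of the checks. Fix a number $d$ and a closed set $\mathcal V\subseteq[-2,2]^N$ that is invariant under sign changes of coordinates. For a graph $G$, let $p(G)$ be the largest value of $\Pr(\|x-v\|^2\le d\mid G)$ over estimators $v\in\mathcal V$, and suppose $p\not\equiv0$. Adding a check multiplies $p$ by a factor in $[1,2]$, because its sign can be guessed. Therefore $E_N:=-N^{-1}\E\log p$ is Lipschitz in the ensemble, uniformly in $N$. McDiarmid's inequality and the Poisson tail bound give, for each $\gamma>0$,
\begin{equation}\label{eq:mcd}
\Pr(|\log p+NE_N|>\gamma N)\le C\e^{-cN}.
\end{equation}

\begin{lemma}[Amplification]\label{lem:amp}
Let $\omega^\circ$ be an ensemble and let $\epsilon>0$. Let $\omega'$ have a single component, of degree $r$, with $\omega'_r(J^2)>0$. There are $\gamma,C,c>0$ with the following property. If $E_N(\omega^\circ)\le\gamma$, the ensemble $\omega^\circ+\omega'$ has an estimator $v\in\mathcal V$ such that $\|x-v\|^2\le d+\epsilon$ except with probability $C\e^{-cN}$. For even $r$, the conclusion holds with $x$ replaced by the closer of $\pm x$.
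\end{lemma}
\begin{proof}
Except with exponentially small probability, the graph $G$ of $\omega^\circ$ has at most $C_0N$ checks and $p(G)\ge\e^{-2\gamma N}$. Given $G$, the bits $x_i$ and the noise bits of the checks are independent. By the blowing-up lemma~\cite{Mar}, the Hamming distance from $n$ independent bits to a set of probability $p$ exceeds $\sqrt{(n/2)\log(1/p)}+y$ with probability at most $\e^{-2y^2/n}$. So, except with probability $\e^{-\gamma N}$, at most $C_1\sqrt\gamma N$ flips make the optimal estimator succeed. Here $C_1$ does not depend on $\gamma$.

For each pattern of at most this many flips, the observer computes the signs that the flipped bits would have produced. The observer applies the optimal estimator to them and undoes the flips of $x$ in the output. This gives a list in $\mathcal V$ of size $\e^{o_\gamma(1)N}$ containing some $v$ with $\|x-v\|^2\le d$.

For each listed $v$, the sum $N^{-1}\sum Jv_{i_1}\cdots v_{i_r}$ over the checks of $\omega'$ concentrates around $\omega'_r(J^2)(x\cdot v)^r$. The exponential rate does not depend on $\gamma$. For small $\gamma$, a union bound shows that the observer learns every $x\cdot v$ (or $|x\cdot v|$, for even $r$) within $\epsilon/4$. Choose the listed vector with the smallest estimated error.
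\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\epsilon$ be small.

\emph{Step 1: every estimator $v\in[-2,2]^N$ satisfies $\|x-v\|^2>1-q_2-\epsilon$ except with probability $C\e^{-cN}$.} Take $\mathcal V=[-2,2]^N$ and $d=1-q_2-\epsilon$. Suppose $\liminf_NE_N(\omega^t)=0$ for some $t$, and apply Lemma~\ref{lem:amp} with $\omega'=\gamma\upsilon_1$. For every $\gamma>0$, the minimum mean square error $1-\E\av{Q_2}$ in $\omega^t+\gamma\upsilon$ then has lower limit at most $1-q_2-\epsilon/2$. This contradicts Lemma~\ref{lem:weak}. By the Lipschitz property, $E_N(\omega^t)\ge c$ for all $t$ and large $N$. Now use \eqref{eq:mcd}.

\emph{Step 2: some estimator $v\in\mathcal V$ satisfies $\|x-v\|^2\le1-q_2+\epsilon$ except with probability $C\e^{-cK}$.} Here $\mathcal V$ consists of the $v\in[-1,1]^N$ whose symmetrized empirical measure is within $\epsilon$ of $\nu^*$ in the bounded Lipschitz metric. If $\nu^*=\delta_0$, take $v=0$. Otherwise, by compactness, it suffices to treat $t$ near a fixed $t_0$. Let $d=1-q_2+\epsilon/2$.

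Choose $\gamma'>0$ small and consider $(1-2\gamma')\omega^{t_0}+\gamma\upsilon$ with $0<\gamma\le\gamma'$. By Lemma~\ref{lem:weak}, for large $N$ we have $\bm m\in\mathcal V$ and $\|x-\bm m\|^2\le d$ with probability at least $1/2$. By \eqref{eq:mcd}, $E_N\to0$ in this ensemble. Letting $\gamma\downarrow0$ gives $E_N((1-2\gamma')\omega^{t_0})\to0$. For $t$ near $t_0$ we have $\omega^t\ge(1-\gamma')\omega^{t_0}$. The observer can therefore thin the checks and apply Lemma~\ref{lem:amp} with $\omega'=\gamma'\omega^{t_0}_r$.

We can take $r=1$ if $t_0<1$, and $r$ odd if $t_0=1$ and $s=1$. If $t_0=1$ and $s=2$, we obtain $v$ up to sign, and $|x\cdot v|\ge q_2/4$. The checks of $(1-t)\hat\nu^*$ are still unused. The sum $\sum Jv_i$ over them has mean $K\hat\nu^*(u^2)\,x\cdot v$, so it reveals the sign except with probability $\e^{-cK}$.

\emph{Step 3.} Let $v$ come from Step 2, and let $v'\in[-1,1]^N$ be any estimator, which may use $\sigma^2$. Apply Step 1 to $v\pm\sqrt\epsilon\,v'$ and replace $x$ by the sample $\sigma^1$. This gives
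\begin{equation}\label{eq:orth}
|v'\cdot(\sigma^1-v)|\le\tfrac32\sqrt\epsilon
\end{equation}
except with probability $C\e^{-cK}$. Take $v'=(\bm m-v)/2$ and average over $\sigma^1$. By Markov's inequality, $\|\bm m-v\|^2\le7\sqrt\epsilon$ except with probability $C\e^{-cK}$.

Thus $\mu_\emptyset(g)$ is small for even $g$. For odd $g$ it is small by Hoeffding's inequality, since gauge invariance makes the signs of the $m_i$ independent and uniform given their moduli. For $A\neq\emptyset$, use \eqref{eq:orth} with $v'_i=g(m_i)$ and $v'_i=g(m_i)\dot\sigma_i^2/2$. A finite net of functions $g$ completes the proof.
\end{proof}

\subsection{Local approximation}
Let $\kappa:=\theta^{2/3}$, and define
\[
D:=\frac1N+\sum_jw_j\theta^j\,\E\av{(Q_j-q_j)^2},\qquad \zeta:=\max_A\sum_{j\ge0}\kappa^j|\mu_A(m^j)|.
\]
Each $\mu_A(m^j)$ is a signed sum of at most four conditional expectations of $Q_{j+|A|}-q_{j+|A|}$. Since $\kappa<\sqrt\theta$, it follows that $\E\av{\zeta^2}\le CD$.

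We call a quantity \emph{negligible} if, for every $\epsilon>0$, its modulus is at most $\epsilon D+C\e^{-cK}$ for large $N$ and all $t$ under consideration. Here $C,c$ may depend on $\epsilon$. The quantity $\sqrt D/N$ is negligible. By Lemma~\ref{lem:conc} and Markov's inequality, so are $\E\av\eta/N$ and
\[
\Xi:=\E\bigl\langle\zeta^2(\eta+\av\eta^{1/2})\bigr\rangle .
\]

A multi-affine function $U(\tau_1,\dots,\tau_n)\not\equiv0$ is \emph{soft} if $U\ge0$ on $[-1/\theta,1/\theta]^n$. An input $\tau_k$ can be \emph{linked}, which means replaced by $\sigma_{i_k}$ for an independent uniform $i_k$. It can also be \emph{terminated}, which means replaced by an independent number with law $\nu^*$. Let $\nabla_k$ denote ``linked minus terminated'' on input $k$, and put
\[
\Delta_n(U):=\nabla_1\cdots\nabla_n\,\E\Lambda(\av U).
\]

\begin{lemma}[Local approximation]\label{lem:local}
Let $U$ be soft and $M:=U(0)(1+|\log U(0)|)$. Then $|\Delta_1(U)|\le CM\sqrt D$, $|\Delta_2(U)|\le CMD$, and $|\Delta_n(U)|\le C^nM\,\Xi$ for $n\ge3$.
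\end{lemma}
\begin{proof}
We have $U(\tau)=\sum_{y\in\{\pm1\}^n}U(y/\theta)\prod_k\frac{1+\theta y_k\tau_k}2$. Hence $(1-\theta)^n\le U/U(0)\le2^n$ on $[-1,1]^n$, and all derivatives of $U$ are at most $C^nU(0)$ for $|\tau_k|\le1/\kappa$.

For complex $|\tau|<1/\theta$, the arguments of $1+\theta\tau$ and $1-\theta\tau$ differ by less than $\pi/2$. So the four products $(1\pm\theta\tau_1)(1\pm\theta\tau_2)$ lie in an open half-plane, and a soft function of two inputs has no zero for $|\tau_1|,|\tau_2|<1/\theta$. By compactness, $\log(U/U(0))$ is bounded on the bidisc of radius $1/\kappa$, uniformly over such functions. This applies to any two inputs of our $U$ when the others are fixed in $[-1,1]$.

Let $m$ be the vector of posterior means of the inputs. Let $c_S:=\av{\prod_{k\in S}\dot\sigma_{i_k}}$, with $c_S:=0$ if $S$ contains a terminated input. Then
\[
\av U=U(m)+\sum_{|S|\ge2}y_S,\qquad y_S:=c_S\,\partial_SU(m).
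\]
Expand $\Lambda$ to second order at $U(m)$. The Taylor polynomial consists of at most $C^n$ terms $g(m)$, $g(m)c_S$ and $g(m)c_Sc_{S'}$. Applying $\nabla_1\cdots\nabla_n\E$ turns each into $\E\av{(\mu_{A_1}\otimes\dots\otimes\mu_{A_n})(g)}$, where $A_k$ records which of $S,S'$ contain $k$. The function $g$ is holomorphic on the bidisc in its first two variables. There, $g$ and its first derivatives in the other variables are bounded by $C^nM$. Expand $g$ in a power series in the first two variables. Each of them contributes a factor $\zeta$, and a third variable contributes a factor $\eta$. This gives the stated bounds for the Taylor polynomial.

For $n=1$ there is no remainder. In general, the average of $c_S^2$ over the sites is $\av{\dot Q^{|S|}}$, where $\dot Q:=\mu_{\{1,2\}}(1)$ and $|\dot Q|\le\min(\zeta,\eta)$. This bounds the remainder for $n=2$.

For $n\ge3$, extend $\Lambda$ beyond the range of $U$ on $[-1,1]^n$ without increasing the bound on its third derivative. Let $\mathcal R(y)$ be the Taylor remainder at increment $y$. Comparison with the largest $y_S$ gives
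\[
\Bigl|\mathcal R\Bigl(\sum_Sy_S\Bigr)-\sum_S\mathcal R(y_S)\Bigr|\le C^nM\sum_{S\ne S'}c_S^2|c_{S'}|,\qquad|\mathcal R(y_S)|\le C^nMc_S^2 .
\]
Terms with $|S|\ge3$ have expectation at most $C^nM\Xi$. If $|S|=2$, some $k$ lies in $S'\setminus S$, and the average of $c_{S'}^2$ over $i_k$ alone is at most $4^n\av\eta$. So $\E c_S^2|c_{S'}|\le2^n\Xi$. Finally, for $|S|=2$ and $k\notin S$, the term $\mathcal R(y_S)$ depends on input $k$ only through its mean, with Lipschitz constant at most $C^nMc_S^2$. Hence $\nabla_k$ supplies the factor $\eta$.
\end{proof}

The bound for $n=2$ uses only two properties of the integrand $\Phi(m_1,m_2,c_{12})$. First, $\Phi$ and $\partial\Phi/\partial c_{12}$ at $c_{12}=0$ are holomorphic and bounded on the bidisc. Second, $\partial^2\Phi/\partial c_{12}^2$ is bounded over all laws of two spins. For any such $\Phi$,
\begin{equation}\label{eq:two}
|\nabla_1\nabla_2\E\Phi|\le CD .
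\end{equation}

\subsection{Cavity equation}
For a function $U$ of two inputs, let $\psi(U)$ be the average of $\Delta_2$ over the four functions $U(\pm\tau_1,\pm\tau_2)$. Let $\Gamma(U)$ be the same average of
\[
\iint\Bigl[\Lambda\Bigl(\sum_{\tau=\pm1}\frac{1+m\tau}2U(\tau,\tau)\Bigr)-\Lambda(U(m,m'))\Bigr]\nu^*(\dd m)\,\nu^*(\dd m').
\]
Both are homogeneous of degree one, because $\Lambda(zy)=z\Lambda(y)+y\Lambda(z)$ and the sign average of $U$ is constant. We call $U$ \emph{normalized} if $U(0)=1$. With random signs, a normalized $U$ is a channel. Define
\begin{gather*}
U^{u,m}(\tau_1,\tau_2):=\sum_{\tau=\pm1}\frac{1+m\tau}2(1+u\tau_1\tau)U(\tau,\tau_2),\qquad U_{m'}(\tau_1,\tau_2):=U(m',\tau_2),\\
L\chi(U):=\iiint\bigl[\chi(U^{u,m})-\chi((U_{m'})^{u,m})\bigr]\lambda(\dd u)\,\nu^*(\dd m)\,\nu^*(\dd m').
\end{gather*}
Thus $L$ extends a chain by one edge, and subtracts the same chain cut at the junction. The arguments of $\chi$ are soft if $U$ is soft, and also if $U=1+\theta\tau_1\tau_2$.

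\begin{lemma}[Cavity equation]\label{lem:cav}
The quantity $\psi(U)-\Gamma(U)/N-tL\psi(U)$ is negligible, uniformly over normalized soft $U$ and $U=1+\theta\tau_1\tau_2$.
\end{lemma}
\begin{proof}
A prime denotes the system without variable $1$ and its checks. With probability at least $c$, independently of that system, variable $1$ has no checks. On this event $\zeta,\eta$ differ from $\zeta',\eta'$ by $O(1/N)$. So $\E\av{\zeta'^2}'\le CD$, Lemma~\ref{lem:conc} holds for $\eta'$, and $\Xi'$ is negligible. Lemma~\ref{lem:local} therefore applies to the primed system.

Write $\nabla=(1-1/N)\nabla'+\nabla^1/N$, where $\nabla'$ links to a uniform variable other than $1$, and $\nabla^1$ links to variable $1$. Give $U$ random signs. By exchangeability, $\psi(U)=\nabla_1^1\nabla_2\E\Lambda(\av U)$. The term $\nabla_1^1\nabla_2^1\E\Lambda(\av U)$ is the expectation of a Lipschitz function of $\av{\sigma_1}$ whose $\nu^*$-mean is $\Gamma(U)$. It contributes $\Gamma(U)/N$ up to a negligible error.

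For the term $\nabla_1^1\nabla_2'$, let $W$ be the product of the $l$ checks containing variable $1$. Call their arguments other than $\sigma_1$ \emph{leaves}. By \eqref{eq:channel} we may replace $\E\Lambda(\av U)$ by $\E\Lambda(\av{\frac12\sum_{\sigma_1}UW}')$, since the remaining term does not involve $U$. The function inside the brackets is soft in $\tau_2$ and the leaves. On every leaf, write ``linked'' as ``terminated plus $\nabla'$''.

Every resulting term contains $\nabla_2'$, so for given checks their sum is at most $C^{l+1}\sqrt D$. At a cost $O(\sqrt D/N)$ we may thus change the Poisson intensity of the checks by $O(1/N)$. We take them to contain variable $1$ exactly once and to have intensities $r\omega_r^t$. There are three kinds of terms.
\begin{itemize}
\item All leaves are terminated. Then $W=z(1+m\sigma_1)$, and under the weight $z$ the law of $m$ is $T\nu^*=\nu^*$. Linking $\tau_1$ to variable $1$ is then the same as terminating it, so the term vanishes.
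\item One leaf $\tau$ carries $\nabla'$. By the Mecke formula, $W=z(1+m\sigma_1)(1+u\tau\sigma_1)$, with $u$ integrated against $t\lambda$. These terms sum to $tL\psi'(U)$.
\item Two or more leaves carry $\nabla'$. These terms sum to at most $\E[C^{l+1}]\,\Xi'$, which is negligible.
\end{itemize}
In the first two cases the part $y\Lambda(z)$ of $\Lambda(zy)$ is removed by the sign average and $\nabla_2'$. The factor $1-1/N$ changes the result by $O(D/N)$.

It remains to compare $\psi'(U)$ with $\psi(U)$ for soft $U$. Decompose both $\nabla_1$ and $\nabla_2$ in $\psi(U)$. The terms containing $\nabla^1$ are $O(\sqrt D/N+N^{-2})$. In the term $\nabla_1'\nabla_2'$, expand the leaves as above. Terminating all of them gives $\psi'(U)$, and the other terms are $O(\Xi')$.
\end{proof}

\subsection{Solution of the cavity equation}
We first describe $P_1$. Let $H^2$ be the Hardy space of the unit disc. The operators
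\[
R_mg(a):=\frac{\sqrt{1-m^2}}{1+ma}\,g\Bigl(\frac{a+m}{1+ma}\Bigr)
\]
form a strongly continuous unitary group on $H^2$ in the parameter $\operatorname{artanh}m$. The Fourier transform \eqref{eq:fourier} is positive. By Stone's theorem, $\mathsf M:=\int\sqrt{1-m^2}R_m\,\nu^*(\dd m)$ is therefore a positive operator. It preserves odd functions, to which we restrict it.

Let $\mathsf D$ multiply $a^j$ by $\lambda(u^{j+1})^{1/2}$, which is at most $C\theta^{2j}$. Then $P_1=\mathsf M\mathsf D^2$ on odd functions. The operator $\mathsf A:=\mathsf D\mathsf M\mathsf D$ is compact and positive; let $\rho_1$ be its norm. Since $P_1^n=\mathsf M\mathsf D\mathsf A^{n-1}\mathsf D$, for odd holomorphic $g$ and $n\ge1$ we have
\begin{equation}\label{eq:P1}
\sup_{|a|\le\theta}|P_1^ng|\le C\rho_1^{n-1}\sup_{|a|\le\theta^{3/2}}|g|.
\end{equation}

Write a normalized soft function as $U=(1+a\tau_1)(1+b\tau_2)+h\tau_1\tau_2$. Then $|a|,|b|\le\theta$, and $U$ stays soft as $h$ moves to $0$. Consider homogeneous $\chi$, invariant under the sign changes, of the form
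\[
\chi(U)=\chi_0(a,b)+h\chi_1(a,b)+h^2\chi_2(a,b,h),
\]
with $\chi_0,\chi_1$ holomorphic in $|a|<\theta$. Here $\chi_0$ is even and $\chi_1$ is odd in each variable. Let $\|\chi\|$ be the largest of the suprema of $|\partial_b^k\chi_0|$ ($k\le2$), $|\partial_b^k\chi_1|$ ($k\le1$) and $|\chi_2|$. The first two are taken over complex $|a|<\theta$ and real $|b|\le\theta$, and the last over soft $U$.

At $h=0$, the real part of $\av U$ is at least $(1-\theta)^2$, and $U$ is bounded away from zero on the bidisc of radius $1/\kappa$. So \eqref{eq:two} applies to the derivatives that define $\psi_0$ and $\psi_1$. It also applies to $\partial_h^2\Lambda(\av U)=\av{\tau_1\tau_2}^2/\av U$ for soft $U$. Hence
\begin{equation}\label{eq:norm}
\|\psi\|\le CD,\qquad\|\Gamma\|<\infty .
\end{equation}

\begin{lemma}\label{lem:decay}
For every $\bar\rho>\max(\rho,\rho_1)$ there is $C$ such that $\|L^n\chi\|\le C\bar\rho^n\|\chi\|$ for all $n$.
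\end{lemma}
\begin{proof}
The function $U^{u,m}$ is $1+ma$ times the normalized function with coordinates $(f(a),\,b+\frac{mh}{1+ma},\,hf'(a))$. The function $U_{m'}$ is $1+m'a$ times the one with coordinates $(0,\,b+\frac{m'h}{1+m'a},\,0)$. Let $\tilde\chi:=\chi_1-\partial_a\partial_b\chi_0$. Expanding in $h$ and using \eqref{eq:inter} gives
\begin{gather}
(L\chi)_0=P_0\chi_0-P_0\chi_0|_{a=0},\qquad \widetilde{L\chi}=P_1\tilde\chi,\label{eq:tri}\\
|(L\chi)_2|\le P_2\sup_{b,h}|\chi_2|+C\sup\bigl(|\partial_b^2\chi_0|+|\partial_b\chi_1|\bigr),\label{eq:tri2}
\end{gather}
where the operators act on $a$. For $n\ge1$, the function $(L^n\chi)_0$ is even in $a$, vanishes at $a=0$, and has second derivative $P_2^n\partial_a^2\chi_0$. By \eqref{eq:dist} and Cauchy's estimate, $\partial_a^i\partial_b^k(L^n\chi)_0$ decays at any rate above $\rho$ for $i,k\le2$. By \eqref{eq:P1}, $(L^n\chi)_1$ and its $b$-derivative then decay at any rate above $\max(\rho,\rho_1)$. Iterating \eqref{eq:tri2} gives the same for $(L^n\chi)_2$.
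\end{proof}

\begin{lemma}\label{lem:solve}
Let $t_1\le1$ satisfy $t_1\max(\rho,\rho_1)<1$, and put $\Psi:=\sum_{\ell\ge0}t^\ell L^\ell\Gamma$. For $t\le t_1$ we have $D\le C/N+C\e^{-cK}$. Moreover, $\psi(U)-\Psi(U)/N$ is negligible, uniformly over normalized soft $U$.
\end{lemma}
\begin{proof}
Choose $\bar\rho>\max(\rho,\rho_1)$ with $t_1\bar\rho<1$. For fixed $n$, iterate Lemma~\ref{lem:cav} and apply Lemma~\ref{lem:decay} with \eqref{eq:norm}. This gives
\[
\psi(U)=\frac1N\sum_{\ell<n}t^\ell L^\ell\Gamma(U)+O\bigl((t_1\bar\rho)^nD\bigr)+\text{negligible},
\]
where the constant in $O(\cdot)$ does not depend on $n$. The same holds for $U=1+\theta\tau_1\tau_2$, since one application of $L$ produces soft arguments. For this $U$ the left side is $D-1/N$. Taking $n$ large and $\epsilon$ small proves the bound on $D$. The second claim follows because $n$ is arbitrary.
\end{proof}

The theorem assumes nothing about $\rho_1$. The next lemma controls it through the nonnegativity of a posterior variance.

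\begin{lemma}\label{lem:anom}
$\rho_1<1$.
\end{lemma}
\begin{proof}
Let $k_b(a):=ab/(1-a^2b^2)$, the reproducing kernel of the odd part of $H^2$. Fix $0<a<\theta$. In this proof $m_1,m_2$ are the means and $c_{12}$ is the covariance of two random spins. The coefficient $\psi_1(a,b)$ is the part, odd in both $a$ and $b$, of
\[
\E\Bigl[(m_1m_2+c_{12})\log\Bigl(1+\frac{ab\,c_{12}}{(1+am_1)(1+bm_2)}\Bigr)\Bigr].
\]
Therefore $\psi_1(a,a)=\E\av{\mu_{\{1\}}(k_a)^2}+O(\E c_{12}^2)$. The coefficient $\psi_0(a,a)$ is the expected mutual information between the two spins after each is flipped with probability $(1-a)/2$. By Pinsker's inequality it is at least $a^4\E c_{12}^2/2$. Thus $\psi_1(a,a)\ge-C\psi_0(a,a)$, with $C$ depending on $a$.

Suppose $\rho_1\ge1$, and fix $t<1/\rho_1$. By Lemma~\ref{lem:solve} and \eqref{eq:norm}, $N\psi\to\Psi$ with $\|N\psi\|$ bounded. So the coefficients of $h^0$ and $h^1$ converge, and $\Psi_1(a,a)\ge-C\Psi_0(a,a)$. Since $\rho<1$, the proof of Lemma~\ref{lem:decay} bounds $\Psi_0$ and $\partial_a\partial_b\Psi_0$ uniformly in $t$. Hence $\tilde\Psi(a,a)\ge-C$ uniformly in $t<1/\rho_1$.

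Direct differentiation shows that $\tilde\Gamma(a,b)$ is the part, odd in both variables, of $\int(1-m^2)/(1+m(a+b)+ab)\,\nu^*(\dd m)$. That is, $\tilde\Gamma(\cdot,b)=-\mathsf Mk_b$. With $g:=\mathsf D\mathsf Mk_a$ and the inner product of $H^2$, \eqref{eq:tri} gives
\[
\tilde\Psi(a,a)=-(k_a,\mathsf Mk_a)-t\bigl(g,(I-t\mathsf A)^{-1}g\bigr).
\]
This stays bounded below as $t\uparrow1/\rho_1$. So $g$ is orthogonal to a top eigenvector $v$ of $\mathsf A$, which means $(\mathsf M\mathsf Dv)(a)=0$. As this holds for all $a\in(0,\theta)$, we get $\mathsf Av=0$, a contradiction.
\end{proof}

\subsection{Summation over cycles}
Lemma~\ref{lem:solve} now applies with $t_1=1$. For $s=1$ it gives $D=O(1/N)$, which is the last claim of the theorem.

Write the derivative of $F_N(\omega^t)$ as an integral of $\E\Lambda(\av{1+J\tau_1\cdots\tau_r})$ with all inputs linked. Expand each linked input as ``terminated plus $\nabla$''. The terms without $\nabla$ give $-\Theta(\nu^*)$. The terms with one $\nabla$ cancel between $\omega$ and $\hat\nu^*$. Those with three or more are negligible by Lemma~\ref{lem:local}. Thus
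\[
\frac1N\frac{\dd}{\dd t}F_N(\omega^t)=-\Theta(\nu^*)+\frac1{2N}\int\Psi(1+u\tau_1\tau_2)\,\lambda(\dd u)+\text{negligible}.
\]
For every $\epsilon>0$ the error is at most $\epsilon/N+C\e^{-cK}$. Also $F_N(\omega^0)=NV(\hat\nu^*)$ exactly. Integrate up to $t=1$ if $s=1$, and up to $t=1-K_0/N$ if $s=2$. Letting $N\to\infty$, then $K_0\to\infty$, then $\epsilon\to0$, we obtain
\begin{equation}\label{eq:int}
F_N(\omega^t)-N\bigl(V(\hat\nu^*)-t\Theta(\nu^*)\bigr)\to\sum_{\ell\ge1}\frac1{2\ell}\int L^{\ell-1}\Gamma(1+u\tau_1\tau_2)\,\lambda(\dd u).
\end{equation}
The terms decay exponentially by Lemma~\ref{lem:decay}.

By the definitions of $L$ and $\Gamma$, the $\ell$th integral is $|\lambda|^\ell$ times a sum over vertex sets $B$ of an $\ell$-cycle. The summand is $(-1)^{|B|}$ times $\E\Lambda$ of the partition function of the cycle cut at $B$. The two copies of a cut vertex receive independent fields. The empty set gives $\phi^{\rm c}_\ell$.

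For $B\neq\emptyset$ the partition function is a product of independent factors of mean one, so each arc with $j$ edges contributes $\phi^{\rm p}_j$. For a fixed arc, the signs cancel unless no vertex lies outside it. There are $\ell$ arcs with $j=\ell$, of sign $-1$, and $\ell$ arcs with $j=\ell-1$, of sign $+1$ (note that $\phi^{\rm p}_0=0$). This is the series in \eqref{eq:main}, and the case $s=1$ is proved.

Let $s=2$ and $t=1-K_0/N$ with $K_0$ fixed. Both $\omega$ and $\omega^t$ arise from $t\omega$ by adding a Poisson number of checks of bounded mean. The posterior of $t\omega$ is invariant under $\sigma\mapsto-\sigma$. Steps 1 and 2 in the proof of Lemma~\ref{lem:conc} apply to $t\omega$, apart from the choice of sign, because $(1-\gamma')\omega\le t\omega\le\omega$.

Let $\epsilon\to0$ slowly with $N$, and condition the posterior on $\sigma\cdot v>0$. With high probability this event has posterior probability $1/2-o(1)$. Repeat Step 3 with $\operatorname{sign}(x\cdot v)x$ in place of $x$, applying Step 1 to both signs of each estimator. For the conditioned measure, this gives $\dot Q\to0$ and $\mu_\emptyset(g)\to0$ for even Lipschitz $g$, in probability.

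Up to a common random sign, the spins at finitely many random sites are therefore asymptotically independent. The moduli of their means are asymptotically independent and distributed as under $\nu^*$. The signs of the means do not matter, because the added couplings are even. Let $\mu$ be the image of $\hat\nu^*\otimes\nu^*$ under multiplication. By dominated convergence,
\[
F_N(\omega)-F_N(t\omega)\to K_0\sum_jw_j\xi_j(q_j),\qquad F_N(\omega^t)-F_N(t\omega)\to V(K_0\mu).
\]
Since $\mu(\varphi_y)\le\mu(\varphi_0)<0$, \eqref{eq:V} gives $V(K_0\mu)=K_0\sum_jw_jq_j\xi_j'(q_j)-\log2+O(\e^{-cK_0})$. Hence $F_N(\omega)-F_N(\omega^t)$ tends to $-K_0\Theta(\nu^*)+\log2+O(\e^{-cK_0})$. Adding this to \eqref{eq:int} proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gen}}
Suppose first that $\delta_0$ is a fixed point. Its value of $\rho$ is $\rho_0:=2\omega_2(J^2)$. For $\nu=(\delta_\epsilon+\delta_{-\epsilon})/2$, expansion gives $\B_\omega(\nu)=\frac14\rho_0(\rho_0-1)\epsilon^4+O(\epsilon^6)$, while $\B_\omega(\delta_0)=0$. So $\delta_0$ can be a maximizer only if $\rho_0\le1$.

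\subsection{Almost every density}
The function $\alpha\mapsto F(\alpha\omega)$ is convex, so it has a second-order Taylor expansion at almost every $\alpha$. Fix such a point with $2\alpha\omega_2(J^2)\ne1$. Rescale so that $\alpha=1$, and let $F'$ be the derivative there.

\emph{Uniqueness.} Evaluate \eqref{eq:der} in the direction $\omega$, at an ensemble $\omega''\ge\omega/2$. By convexity and the Lipschitz property, its limit points as $N\to\infty$ tend to $F'$ when $\omega''\to\omega$. Every term of \eqref{eq:der} is nondecreasing in $\omega''$. So for even $j$, the values of $\E\av{Q_j^R}$ at $t\omega$ and at any $\omega''\ge t\omega$ agree in the limit $N\to\infty$, followed by $t\uparrow1$ and $\omega''\to\omega$.

For any maximizer $\nu$, take $\omega''=t\omega+(1-t)\hat\nu+\gamma\upsilon$, with $\gamma>0$ small depending on $t$. By Lemmas~\ref{lem:conv} and~\ref{lem:weak}, the common limit is $q_j(\nu)^R$. The ensemble $t\omega$ does not depend on $\nu$, so all maximizers have the same moments.

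\emph{Stability.} The case $\nu^*=\delta_0$ was settled above, so let $\nu^*\ne\delta_0$. Let $\nu_\ell$ be the $\ell$th iterate of density evolution for $(1+\epsilon)\omega$, started at $\nu^*$. Put $g(a):=\int(a+m)^2/(1+ma)\,\nu^*(\dd m)$. This function is even, and $g''\ge c$ on $[-\theta,\theta]$. Differentiating the Poisson law in its intensity, and inducting on $\ell$, gives
\[
q_2(\nu_{\ell+1})-q_2(\nu_\ell)=\epsilon\,\hat\nu^*\bigl(P_0^\ell g-P_0^\ell g(0)\bigr)+O(\epsilon^2).
\]
By \eqref{eq:inter} and \eqref{eq:dist}, the coefficient of $\epsilon$ is at least $c\rho^\ell$. The function $\epsilon\mapsto\B_{(1+\epsilon)\omega}(\nu^*)$ is convex and touches $F((1+\epsilon)\omega)$ from below at $0$, so it is at least $F(\omega)+\epsilon F'$. Since $\xi_2''(q_2)>0$, \eqref{eq:incr} yields, for every $n$,
\[
F((1+\epsilon)\omega)\ge\B_{(1+\epsilon)\omega}(\nu_n)\ge F(\omega)+\epsilon F'+c\,\epsilon^2\sum_{\ell<n}\rho^{2\ell}+o(\epsilon^2),
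\]
with $c$ independent of $n$. The second Taylor coefficient is finite, so $\rho<1$.

\subsection{The $\pm J$ model}
Here $T$ is the belief propagation operator of a Poisson tree with binary symmetric channels on the edges. It has at most one fixed point other than $\delta_0$~\cite[Theorem 1]{YP}, and none if $\rho_0=2\alpha\tanh^2\beta<1$~\cite{EKPS}. If $\rho_0<1$ we are done. If $\rho_0>1$, the maximizer is the unique nontrivial fixed point, and it remains to prove $\rho<1$. We use an infinitesimal form of the stringy tree lemma of~\cite{EKPS}.

Let $g$ be smooth, even and convex on $[-\theta,\theta]$. Put $G(m):=\int g(um)\lambda(\dd u)$ and $I(g):=\hat\nu^*(ug'(u))\ge0$. The measure $\hat\nu^*$ is the image of $\lambda\otimes\nu^*$ under multiplication. Let $z,m$ be built from a Poisson process $\{u_k\}$ of intensity $\hat\nu^*$. The fixed point equation and the Mecke formula give
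\[
I(g)-I(P_0g)=\E\Bigl[zmG'(m)-\sum_ku_k\,\partial_{u_k}\bigl(zG(m)\bigr)\Bigr].
\]
The bracket vanishes if there are fewer than two points. For two points $a,b$ it equals $2abH(m)$, where $H:=mG'-G$ is even and $H'=mG''$. Its average over the sign of $b$ is at least
\[
\tfrac12|ab|(m_+^2-m_-^2)\min G'',\qquad m_\pm:=\frac{|a|\pm|b|}{1\pm|ab|}.
\]
For more points, average $zG(m)$ over the sign of the last point. The result has the same form in the other points, with a new even convex $G$. Induction and the two-point identity then show that the sign average of the bracket is nonnegative.

Keeping only the event of two points, we get $I(g)-I(P_0g)\ge c\min g''$. Apply this to $P_0^\ell g$ with $g(a)=a^2$, and sum over $\ell$. By \eqref{eq:inter} and \eqref{eq:dist}, $\sum_\ell\rho^\ell\le C\,I(g)<\infty$. Hence $\rho<1$.\hfill$\square$

\end{document}
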